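\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[small]{titlesec}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\Large A complete LMI hierarchy for observers of dissipative systems with an energy-preserving non-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
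State estimation is studied for autonomous quadratic systems with a linear output, an energy preserving non-linearity and a Jacobian that is negative definite at some point. Wynn and Goulart gave a linear matrix inequality (LMI) which is sufficient for global convergence of a constant gain observer for such a system. It is shown that their condition becomes necessary once monomials of the state are admitted as additional coordinates. If the system and its linearizations are detectable on the global attractor, then the lifted LMI is feasible at some finite degree. Its solution is a globally exponentially convergent observer which is quadratic, energy preserving and of constant gain. Conversely, feasibility implies detectability, and every convergence rate below the optimal one is certified. The required degree cannot be bounded in terms of the state dimension. The results are applied to a planar system for which every unlifted constant gain observer fails, and to a nine-mode shear flow model with five measured modes at any Reynolds number.
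\end{abstract}

\section{Introduction}

This paper concerns the estimation of the state $x\in\R^n$ of the system
\begin{equation}\label{sys}
\dot x=f(x):=Ax+N(x)x,\qquad y=Cx,
\end{equation}
from its output $y\in\R^p$. The map $N:\R^n\to\R^{n\times n}$ is linear, and the quadratic term is \emph{energy preserving}:
\begin{equation}\label{energy}
x^\top N(x)x=0,\qquad x\in\R^n.
\end{equation}
Let $A_x$ be the Jacobian of $f$ at $x$, so that $A_xv=Av+N(x)v+N(v)x$. The dissipativity assumption of \cite{WG} is in force throughout.
\begin{itemize}
\item[(A1)] $A_d+\alpha I\preceq0$ for some $d\in\R^n$ and $\alpha>0$.
\end{itemize}
The Lorenz equations and many Galerkin models of incompressible flow belong to this class.

Wynn and Goulart \cite{WG} studied the observer
\begin{equation}\label{luen}
\dot{\hat x}=A\hat x+N(\hat x)\hat x-L(y-C\hat x).
\end{equation}
Their global theorem \cite[Theorem 2.15]{WG} assumes that the state lies in an invariant ball $B$, and that a symmetric $P\succ0$ and a matrix $R$ satisfy
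\begin{equation}\label{WGcond}
v^\top PN(v)v=0\quad(v\in\R^n),\qquad PA_x+RC\prec0\quad(x\in B).
\end{equation}
Then \eqref{luen} with $L=P^{-1}R$ converges from every initial estimate. The inequality alone gives local convergence \cite[Theorem 2.6]{WG}. The design is convex and the observer is simple, but \eqref{WGcond} is only sufficient. It can fail even when $x$ is a polynomial in $y$, $\dot y$ and $\ddot y$; see Section \ref{sec:planar}.

Related work can be divided into two groups. The first enlarges the class of observers and obtains further sufficient conditions. Examples are non-linear correction terms \cite{KK}, time-dependent gains for skew-symmetric non-linearities \cite{FTZ}, convex families of contracting observers \cite{Man,YWM} and, most recently, LMI designs of sliding mode observers for quadratic flow models \cite{OW}. Operator inequalities for an infinite-dimensional Koopman observer are studied in \cite{Tang}.

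The second group asks when an observer exists. Detectability of the linearized equations is necessary for exponential observers, and a metric form of it yields local observers \cite{AJP,SP}. The non-local results in these papers need additional geometric hypotheses. The observers of \cite{AP} exist under backward distinguishability, but their construction requires a partial differential equation to be solved and its solution inverted. To our knowledge, no result in either group gives a convex design that succeeds for every detectable system satisfying \eqref{sys}, \eqref{energy} and (A1).

We show that \eqref{WGcond} is such a design, provided that it is applied to the monomials of $x$ up to a sufficiently high degree. These monomials satisfy many different quadratic differential equations, and the choice among them can be left to the LMI. The main result, Theorem \ref{thm:main}, states that the lifted LMI is feasible at some degree if and only if the system is detectable in the sense of Definition \ref{def:det}. Thus a quadratic, energy preserving observer with a constant gain and a linear read-out exists whenever any exponential estimator in the sense of Definition \ref{def:est} does, and the suprema of their rates agree. The cost is the dimension of the observer, for which we give no upper bound.

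Lifting by monomials goes back to Carleman. The freedom to alter a quadratic lift away from the embedded state space is used in \cite{CP,CZ} to preserve or certify the stability of equilibria. Treating the product of the metric and the observer vector field as the unknown follows \cite{Man}. The contribution here is the proof of necessity.

\textbf{Notation}: The Euclidean norm and its induced matrix norm are both written $\norm{\cdot}$, and $\norm{v}_P^2:=v^\top Pv$. The closed ball of radius $r$ about $d$ is $B_r(d)$, and $\mathcal S^m$ is the space of symmetric $m\times m$ matrices. Matrix inequalities refer to symmetric parts. For a function $u$, the Jacobian is $Du$ and $\norm{u}_Y:=\sup_Y|u|$. We put $\cL u:=Du\,f$ and $\cL_\lambda u:=\cL u+\lambda u$. Functions are real unless stated otherwise.

\section{Observer Design}

Sections \ref{sec:det} and \ref{sec:lift} introduce detectability and the lifted LMI. Section \ref{sec:cone} shows that if the LMI is not feasible at all large degrees, then there is a non-zero bilinear form with certain properties. Section \ref{sec:dual} shows that a detectable system admits no such form. These facts are combined in Section \ref{sec:main}.

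\subsection{The attractor and detectability}\label{sec:det}

Fix any $r>\norm{f(d)}/\alpha$ and let $B:=B_r(d)$. With $s:=x-d$ we have
\begin{equation}\label{shift}
\dot s=f(d)+A_ds+N(s)s,\qquad
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\norm s^2\le\norm{f(d)}\norm s-\alpha\norm s^2.
\end{equation}
Hence the flow $X_t$ of \eqref{sys} is defined on $\R^n$ for all $t\ge0$, and $B$ is forward invariant and absorbs every bounded set in finite time. The \emph{global attractor} $\cA:=\bigcap_{t\ge0}X_t(B)$ is compact and lies in the interior of $B$. It is the union of the trajectories that are defined and bounded for all $t\in\R$, and each of its neighbourhoods absorbs every bounded set.

\begin{defn}\label{def:det}
Let $\lambda\ge0$. System \eqref{sys} is \emph{$\lambda$-detectable} if the following hold for all $x,\xi\in\cA$ and $v\in\R^n$.
\begin{itemize}
\item[(D1)] If $CX_t(x)=CX_t(\xi)$ for all $t\ge0$, then $X_t(x)-X_t(\xi)\to0$ as $t\to\infty$.
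\item[(D2)] If $C\,DX_t(x)v=0$ for all $t\ge0$, then $e^{\lambda t}DX_t(x)v\to0$ as $t\to\infty$.
\end{itemize}
It is \emph{detectable} if it is $0$-detectable.
\end{defn}

Let $\cO$ be the set of components of the polynomial maps $\cL^j(Cx)$, $j\ge0$. Solutions are analytic in time. The premise of (D1) therefore says that $o(x)=o(\xi)$ for all $o\in\cO$, and that of (D2) says that $Do(x)v=0$ for all $o\in\cO$. Define
\[
\cU:=\{(x,v):x\in\cA,\ \norm v\le1,\ Do(x)v=0\text{ for all }o\in\cO\},\qquad
\beta(t):=\max_{(x,v)\in\cU}\norm{DX_t(x)v}.
\]
The set $\cU$ is compact. The first part of the next lemma is a standard uniformity argument, as in \cite{Fen}.

\begin{lem}\label{lem:uniform}
If \eqref{sys} is $\lambda$-detectable, then $e^{\lambda t}\beta(t)\to0$ and $\cO$ separates the points of $\cA$.
\end{lem}
\begin{proof}
By (D2), each $(x,v)\in\cU$ has a time $t\ge1$ with $e^{\lambda t}\norm{DX_t(x)v}<1/2$. This condition is open, so by compactness $t$ can be taken in a fixed interval $[1,T_0]$. The point $(X_t(x),2e^{\lambda t}DX_t(x)v)$ again belongs to $\cU$. Iteration gives $e^{\lambda t}\beta(t)=O(2^{-t/T_0})$.

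Let $Z$ be the compact set of pairs in $\cA\times\cA$ that $\cO$ does not separate. By analyticity the outputs of such a pair agree for all $t\in\R$, so $X_t\times X_t$ maps $Z$ onto $Z$. Choose $T>0$ with $\beta(T)<1/2$. There is $\delta>0$ such that
\begin{equation}\label{halve}
\norm{X_T(\xi)-X_T(x)}\le\tfrac12\norm{\xi-x}\qquad\text{if }(x,\xi)\in Z\text{ and }\norm{\xi-x}<\delta.
\end{equation}
Otherwise there would be violating pairs with $\norm{\xi_j-x_j}\to0$. A limit point $(x,v)$ of $(x_j,(\xi_j-x_j)/\norm{\xi_j-x_j})$ would lie in $\cU$ and satisfy $\norm{DX_T(x)v}\ge1/2$, which is impossible.

The sets $Z_j:=\{(x,\xi)\in Z:\norm{X_{jT}(\xi)-X_{jT}(x)}<\delta\}$ are open in $Z$. They increase with $j$ by \eqref{halve}, and they cover $Z$ by (D1). Thus $Z_j=Z$ for some $j$, and \eqref{halve} shows that $\norm{X_{jT}(\xi)-X_{jT}(x)}\to0$ uniformly on $Z$. Since $X_{jT}\times X_{jT}$ maps $Z$ onto itself, $Z$ is the diagonal.
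\end{proof}

\subsection{Lifted observers}\label{sec:lift}

For $k\ge1$ let $\phi:\R^n\to\R^m$ list the monomials of degrees $1,\dots,k$, so that $m=\binom{n+k}{k}-1$. Let $E$ be the matrix with $E\phi(x)=x$, and put $H:=CE$.

\begin{defn}
A \emph{certificate of degree $k$ and rate $\lambda\ge0$} consists of a positive definite $P\in\mathcal S^m$, matrices $G\in\R^{m\times m}$ and $R\in\R^{m\times p}$, and a linear map $M:\R^m\to\R^{m\times m}$, such that
\begin{subequations}\label{cert}
\begin{align}
G\phi(x)+M(\phi(x))\phi(x)&=P\,\cL\phi(x),&&x\in\R^n,\label{certA}\\
z^\top M(z)z&=0,&&z\in\R^m,\label{certB}\\
G_{\phi(x)}+RH+\lambda P&\prec0,&&x\in B.\label{certC}
\end{align}
\end{subequations}
Here $G_zv:=Gv+M(z)v+M(v)z$.
\end{defn}

These conditions are linear in $(P,G,M,R)$. For $k=1$ and $\lambda=0$, \eqref{certA} forces $G=PA$ and $M(x)x=PN(x)x$, and \eqref{cert} reduces to \eqref{WGcond}. A certificate defines the observer
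\begin{equation}\label{obs}
P\dot{\hat z}=G\hat z+M(\hat z)\hat z-R(y-H\hat z),\qquad\hat x=E\hat z.
\end{equation}
In the coordinates $P^{1/2}\hat z$ this has the form \eqref{luen}, with a non-linearity satisfying \eqref{energy}. Its convergence follows from the argument of \cite[Theorem 2.15]{WG}.

\begin{prop}\label{prop:suff}
Given a certificate of rate $\lambda$, there is $\mu>\lambda$ with the following property. Let $x(0)\in\R^n$ and $\hat z(0)\in\R^m$ be arbitrary, and let \eqref{obs} be driven by $y=Cx+\nu$, where $\nu$ is continuous. Then $\hat z$ exists for all $t\ge0$. If $x(t_0)\in B$, the error $\tilde z:=\hat z-\phi(x)$ satisfies
\[
\norm{\tilde z(t)}_P\le e^{-\mu(t-t_0)}\norm{\tilde z(t_0)}_P+\frac{\norm{P^{-1/2}R}}{\mu}\sup_{[t_0,t]}\norm\nu,\qquad t\ge t_0.
\]
In particular, if $\nu=0$ then $\hat x(t)-x(t)=O(e^{-\mu t})$ for all initial conditions.
\end{prop}
\begin{proof}
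Since $B$ is compact, \eqref{certC} remains true with some $\mu>\lambda$ in place of $\lambda$. By \eqref{certA},
\[
P\dot{\tilde z}=(G_{\phi(x)}+RH)\tilde z+M(\tilde z)\tilde z-R\nu,
\]
and so \eqref{certB} gives
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\norm{\tilde z}_P^2=\tilde z^\top(G_{\phi(x)}+RH)\tilde z-\tilde z^\top R\nu.
\]
As $x(t)$ is bounded, $\tilde z$ cannot escape in finite time. For $t\ge t_0$ the right-hand side is at most $-\mu\norm{\tilde z}_P^2+\norm{\tilde z}_P\norm{P^{-1/2}R}\norm\nu$, and the estimate follows.
\end{proof}

\subsection{A cone of certificates}\label{sec:cone}

Fix $\lambda\ge0$. To treat all degrees at once, certificates will be encoded as polynomials in a pair of states.

Call an affine map $S(z)=S_0+S_1(z)$ from $\R^q$ to $\mathcal S^q$ \emph{balanced} if its linear part satisfies $z^\top S_1(z)z=0$ for all $z$. Let $g$ be a vector field of degree at most two whose quadratic part $g_2$ is energy preserving. Then
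\begin{equation}\label{secant}
v^\top\bigl(g(z+v)-g(z)\bigr)=v^\top Dg(z)v,
\end{equation}
and the symmetric part of $Dg$ is balanced because $Dg_2(z)z=2g_2(z)$. Conversely, if $S$ is balanced, differentiation gives $v^\top S_1(z)v+2v^\top S_1(v)z=0$. Hence the field
\begin{equation}\label{gS}
g_S(z):=S_0z+2S_1(z)z\qquad\text{satisfies}\qquad v^\top Dg_S(z)v=v^\top S(z)v.
\end{equation}

For a function $u$ on $\R^n$ put $\Delta u(x,\xi):=u(\xi)-u(x)$. Let $\cW$ be the linear span of the products $\Delta u_1\,\Delta u_2$, where $u_1,u_2$ are polynomials. Let $\cC$ be the set of functions
\begin{equation}\label{defC}
\Gamma(x,\xi)=\Delta\psi^\top S(\psi(x))\,\Delta\psi,
\end{equation}
where $q\ge1$, the map $\psi:\R^n\to\R^q$ is polynomial, $S$ is balanced, and $S(\psi(x))\succeq0$ for $x\in B$. By \eqref{secant} and \eqref{gS}, $\Gamma=\Delta\psi^\top\Delta(g_S\circ\psi)$, so $\cC\subset\cW$. Block diagonal sums show that $\cC$ is a convex cone. So is
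\[
\cK:=\bigl\{\Gamma+\Delta u^\top\Delta\cL_\lambda u-\kappa\norm{C\Delta x}^2:\ \Gamma\in\cC,\ u\text{ a vector of polynomials},\ \kappa\ge0\bigr\}\subset\cW.
\]

Put $\rho:=2r$, and consider the Kronecker powers $w_j:=(s/\rho)^{\otimes j}$, where $s=x-d$. They satisfy $\norm{w_j}\le2^{-j}$ on $B$. The next lemma uses \eqref{energy} and (A1) to control all of them by finitely many.

\begin{lem}\label{lem:unit}
There are $j_0\ge1$ and $c>0$ such that $\Theta:=c\sum_{j\le j_0}\norm{\Delta w_j}^2$ has the following property. For every $k\ge j_0$, the vector $w:=(w_1,\dots,w_k)$ satisfies
\begin{equation}\label{unit}
\Gamma_k:=\Theta-\norm{\Delta w}^2-\Delta w^\top\Delta\cL_\lambda w\in\cC,
\end{equation}
with $\psi=w$ in \eqref{defC}. In particular, $\Theta-\norm{\Delta w}^2\in\cK$.
\end{lem}
\begin{proof}
Let $Q(v):=\rho N(v)v$ and $J(v):=\frac13(DQ(v)-DQ(v)^\top)$. We have $DQ(v)v=2Q(v)$, and differentiating \eqref{energy} gives $DQ(v)^\top v=-Q(v)$. Thus $J(v)$ is skew-symmetric, depends linearly on $v$, and satisfies $J(v)v=Q(v)$. Choose $\gamma$ with $\norm{J(v)}\le\gamma\norm v$. Put $b:=f(d)/\rho$, so that $\norm b\le\alpha/2$.

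For a matrix or column vector $T$ write $T^{(j)}:=\sum_{i=1}^jI_n^{\otimes(i-1)}\otimes T\otimes I_n^{\otimes(j-i)}$. By \eqref{shift} and the product rule, $\cL w=h(w)$, where
\[
h_j(z):=b^{(j)}z_{j-1}+A_d^{(j)}z_j+J(z_1)^{(j)}z_j,\qquad 1\le j\le k,\quad z_0:=1.
\]
Each $J(z_1)^{(j)}$ is skew-symmetric, so the quadratic part of $h$ is energy preserving. For $x\in B$ and $v=(v_1,\dots,v_k)$, with $v_0:=0$,
\begin{align*}
v^\top Dh(w(x))v
&=\sum_jv_j^\top\bigl(b^{(j)}v_{j-1}+A_d^{(j)}v_j+J(v_1)^{(j)}w_j(x)\bigr)\\
&\le\sum_jj\Bigl(\frac\alpha2\norm{v_j}\norm{v_{j-1}}-\alpha\norm{v_j}^2+\gamma2^{-j}\norm{v_1}\norm{v_j}\Bigr).
\end{align*}
The first terms sum to at most $\frac\alpha4\sum_j(2j+1)\norm{v_j}^2\le\frac{3\alpha}4\sum_jj\norm{v_j}^2$. For the last terms use
\[
\gamma2^{-j}\norm{v_1}\norm{v_j}\le\frac\alpha8\norm{v_j}^2+\frac{2\gamma^2}\alpha4^{-j}\norm{v_1}^2,\qquad\sum_{j\ge1}j4^{-j}=\frac49.
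\]
It follows that
\[
v^\top Dh(w(x))v\le-\frac\alpha8\sum_jj\norm{v_j}^2+\frac{\gamma^2}\alpha\norm{v_1}^2.
\]
Take an integer $j_0\ge8(\lambda+1)/\alpha$ and $c:=\lambda+1+\gamma^2/\alpha$. Neither depends on $k$. The formula
\[
v^\top S(z)v:=c\sum_{j\le j_0}\norm{v_j}^2-(\lambda+1)\norm v^2-v^\top Dh(z)v
\]
defines a balanced map with $S(w(x))\succeq0$ on $B$. By \eqref{secant}, $\Delta w^\top S(w(x))\Delta w=\Gamma_k$.
\end{proof}

\begin{lem}\label{lem:primal}
If $-\Theta\in\cK$, then for all sufficiently large $k$ there is a certificate of degree $k$ and rate $\lambda$ in which $R=-\kappa H^\top$ with $\kappa\ge0$.
\end{lem}
\begin{proof}
Write $-\Theta=\Gamma+\Delta u^\top\Delta\cL_\lambda u-\kappa\norm{C\Delta x}^2$, with $\Gamma$ as in \eqref{defC}. Take any $k\ge j_0$ that is at least the degree of $u$ and of $\psi$. Then \eqref{unit} gives
\begin{equation}\label{sum}
\bigl(\Gamma+\Gamma_k+\norm{\Delta w}^2\bigr)+\Delta u^\top\Delta\cL_\lambda u+\Delta w^\top\Delta\cL_\lambda w-\kappa\norm{H\Delta\phi}^2=0.
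\end{equation}
Write $u=U\phi+u(0)$ and $w=W\phi+w(0)$. The components of $w$ and the constants span all polynomials of degree at most $k$, so $W$ has a left inverse. Hence $P:=U^\top U+W^\top W\succ0$.

If $\psi=T\phi+\psi(0)$ and $S'$ is balanced, then $z\mapsto T^\top S'(Tz+\psi(0))T$ is balanced. The bracket in \eqref{sum} therefore equals $\Delta\phi^\top S(\phi(x))\Delta\phi$ for a balanced $S$ with
\[
S(\phi(x))\succeq W^\top W\succ0,\qquad x\in B.
\]
Thus \eqref{sum} reads $\Delta\phi^\top\Delta\eta=0$, where
\[
\eta:=g_S\circ\phi+P\cL_\lambda\phi-\kappa H^\top H\phi.
\]
Both $\phi$ and $\eta$ vanish at the origin, since $f(0)=0$. Setting $\xi=0$ gives $\phi(x)^\top\eta(x)=0$, and consequently
\[
\phi(x)^\top\eta(\xi)=-\eta(x)^\top\phi(\xi),\qquad x,\xi\in\R^n.
\]
The values of $\phi$ span $\R^m$. Letting $x$ run through $m$ points whose images form a basis, we find that $\eta=\Omega\phi$ for a constant matrix $\Omega$. The same identity then gives $\Omega^\top=-\Omega$. Set
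\[
G:=\Omega-S_0-\lambda P+\kappa H^\top H,\qquad M:=-2S_1,\qquad R:=-\kappa H^\top.
\]
The equation $\eta=\Omega\phi$ is \eqref{certA}, and \eqref{certB} holds because $S$ is balanced. Finally, \eqref{gS} gives $v^\top(G_z+RH+\lambda P)v=-v^\top S(z)v$, which proves \eqref{certC}.
\end{proof}

The opposite case is treated by separation, as in proofs of Archimedean Positivstellens\"atze \cite{Put}. We use the extension theorem of M.~Riesz \cite{Akh}: if $\cK$ is a convex cone in a real vector space $\cW$, and $\cW_0$ is a subspace with $\cW_0+\cK=\cW$, then every linear functional on $\cW_0$ that is non-negative on $\cW_0\cap\cK$ has a linear extension that is non-negative on $\cK$.

\begin{lem}\label{lem:dual}
If $-\Theta\notin\cK$, then there is a non-zero, symmetric, positive semidefinite bilinear form $\ip\cdot\cdot$ on the polynomials, with seminorm $[u]:=\ip uu^{1/2}$, such that:
\begin{itemize}
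\item[\rm(E1)] $[u]=0$ if $u$ is constant or is a component of $Cx$;
\item[\rm(E2)] $\ip{\cL_\lambda u}u\ge0$ for all $u$;
\item[\rm(E3)] for each $j\ge1$, the components of $w_j$ satisfy $\sum_i[(w_j)_i]^2\le1$;
\item[\rm(E4)] for all $u_1,u_2,u_3$,
\[
\bigl|\ip{u_1u_2}{u_3}-\ip{u_2}{u_1u_3}\bigr|\le[u_1]\bigl(\norm{u_2}_B[u_3]+\norm{u_3}_B[u_2]\bigr).
\]
\end{itemize}
\end{lem}
\begin{proof}
Any $\Gamma\in\cW$ equals $\Delta w^\top T\Delta w$ for some $k\ge j_0$ and some constant symmetric $T$. Constant maps are balanced, so $\Gamma+\norm T\norm{\Delta w}^2\in\cC$. Lemma \ref{lem:unit} then gives $\Gamma+\norm T\Theta\in\cK$. Hence $\R\Theta+\cK=\cW$. By hypothesis, $t\Theta\mapsto t$ is non-negative on $\R\Theta\cap\cK$. It therefore extends to a linear functional $\ell$ on $\cW$ that is non-negative on $\cK$.

Define $\ip{u_1}{u_2}:=\ell(\Delta u_1\,\Delta u_2)$. This form is positive semidefinite because $(\Delta u)^2\in\cC$, and it is non-zero because $\ell(\Theta)=1$. Properties (E1), (E2) and (E3) follow on applying $\ell$ to the elements $-\norm{C\Delta x}^2$, $\Delta u\,\Delta\cL_\lambda u$ and $\Theta-\norm{\Delta w}^2$ of $\cK$.

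For (E4), the rule $\Delta(u_1u_2)=u_1(\xi)\Delta u_2+u_2(x)\Delta u_1$ gives
\begin{equation}\label{triad}
\Delta(u_1u_2)\,\Delta u_3-\Delta u_2\,\Delta(u_1u_3)=\Delta u_1\bigl(u_2(x)\Delta u_3-u_3(x)\Delta u_2\bigr).
\end{equation}
For $a,b>0$ and either choice of sign, define $S:\R^3\to\mathcal S^3$ by
\[
v^\top S(z)v:=\frac{\norm{u_2}_B}2\Bigl(av_1^2+\frac{v_3^2}a\Bigr)+\frac{\norm{u_3}_B}2\Bigl(bv_1^2+\frac{v_2^2}b\Bigr)\pm v_1(z_2v_3-z_3v_2).
\]
The last term vanishes when $v=z$, so $S$ is balanced. With $\psi:=(u_1,u_2,u_3)$ we have $S(\psi(x))\succeq0$ on $B$. Apply $\ell$ to the resulting element of $\cC$, use \eqref{triad}, and take the infimum over $a$ and $b$.
\end{proof}

\subsection{Excluding the dual form}\label{sec:dual}

Throughout this section, $\ip\cdot\cdot$ is a symmetric positive semidefinite form satisfying (E1)--(E4). It is extended to complex polynomials as a Hermitian form, linear in the first argument, so that $[u_1+iu_2]^2=[u_1]^2+[u_2]^2$.

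The aim is to show that $[u]$ is controlled by the derivative of $u$ on $\cA$. Property (E4) says that multiplication by $u_1$ is symmetric up to an error proportional to $[u_1]$. We deduce a linear bound on $[e^{itu}]$ and pass to other functions of $u$ by Fourier inversion. This device is borrowed from the theory of unbounded derivations \cite[\S3.2]{BR}.

Two classical results are needed.
\begin{itemize}
\item \emph{Phragm\'en--Lindel\"of} \cite[Theorem 6.2.4]{Boas}. If $g$ is holomorphic on the closed upper half-plane, $|g(\tau)|=O(e^{a|\tau|})$ there, and $|g|\le b$ on $\R$, then $|g(\tau)|\le be^{a\operatorname{Im}\tau}$.
\item \emph{Paley--Wiener--Schwartz} \cite[Theorem 7.3.1]{Hor}. An entire function on $\mathbb C^n$ that is bounded by a polynomial in $\norm\zeta$ times $e^{\rho\norm{\operatorname{Im}\zeta}}$ is the Fourier--Laplace transform of a distribution supported in $B_\rho(0)$.
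\end{itemize}

\begin{lem}\label{lem:extend}
Let $B':=B_{2\rho}(d)$. There is a constant $c_1$ such that
\begin{equation}\label{cont}
[u]\le c_1\norm u_{C^{n+2}(B')}
\end{equation}
for all polynomials $u$. The form therefore extends by continuity to $C^\infty(\R^n)$, where \eqref{cont}, {\rm(E2)} and {\rm(E4)} remain valid. For real $u\in C^\infty(\R^n)$,
\begin{equation}\label{expo}
[e^{itu}]\le\sqrt2\,|t|\,[u],\qquad t\in\R.
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal H$ be the Hilbert space obtained from the complex polynomials by factoring out those with $[u]=0$ and completing. By (E3) and the Cauchy--Schwarz inequality, $[(\zeta^\top s)^j]\le(\rho\norm\zeta)^j$ for $\zeta\in\mathbb C^n$. Hence
\[
F(\zeta):=\sum_{j\ge0}\frac{(i\zeta^\top s)^j}{j!}
\]
is an entire $\mathcal H$-valued function, and $[F(\zeta)]\le e^{\rho\norm\zeta}$.

Let $u=\omega^\top s$ with $\omega\in\R^n$. The power series of $\cos tu$, $\sin tu$, $u\cos tu$ and $u\sin tu$ converge in $\mathcal H$ and uniformly on $B$, locally uniformly in $t$. These functions may therefore be regarded as elements of $\mathcal H$, and (E4) passes to the limit along the partial sums. The function $a(t):=[\cos tu]^2+[\sin tu]^2$ satisfies $a(0)=0$ and
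\begin{equation}\label{ode}
\begin{aligned}
|a'(t)|&=2\bigl|\ip{u\cos tu}{\sin tu}-\ip{\cos tu}{u\sin tu}\bigr|\\
&\le2[u]\bigl([\sin tu]+[\cos tu]\bigr)\le2\sqrt2\,[u]\sqrt{a(t)}.
\end{aligned}
\end{equation}
Thus $\sqrt{a(t)}\le\sqrt2|t|[u]$, and $t=1$ gives
\begin{equation}\label{realbound}
[F(\omega)]\le\sqrt2\,\rho\norm\omega,\qquad\omega\in\R^n.
\end{equation}

For a unit vector $h\in\mathcal H$ put $F_h:=\ip Fh$. Given $\zeta=\omega+i\eta$ with $\omega,\eta\in\R^n$, consider $g(\tau):=F_h(\omega+\tau\eta)/(\tau+i)$. It is $O(e^{\rho\norm\eta|\tau|})$ on the upper half-plane, and by \eqref{realbound} it is bounded by $\sqrt2\rho\norm\zeta$ on $\R$. The Phragm\'en--Lindel\"of theorem at $\tau=i$ gives
\[
|F_h(\zeta)|\le2\sqrt2\,\rho\norm\zeta e^{\rho\norm{\operatorname{Im}\zeta}}.
\]
By the Paley--Wiener--Schwartz theorem, $F_h(\zeta)=T_h(e^{i\zeta^\top s})$ for a distribution $T_h$ supported in $\{\norm s\le\rho\}$. Comparing Taylor coefficients at $\zeta=0$ shows that $T_h(u)=\ip uh$ for every polynomial $u$.

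Fix a smooth function $\chi$ that is supported in $B'$ and equals one near $B_\rho(d)$. With Fourier transforms taken in $s$,
\[
\ip uh=T_h(\chi u)=(2\pi)^{-n}\int_{\R^n}\widehat{\chi u}(\omega)F_h(\omega)\,\mathrm d\omega.
\]
Now $|\widehat{\chi u}(\omega)|$ is at most a fixed multiple of $(1+\norm\omega)^{-n-2}\norm u_{C^{n+2}(B')}$. Using \eqref{realbound} and taking the supremum over $h$ proves \eqref{cont}.

Polynomials are dense in $C^\infty(\R^n)$ for locally uniform convergence of all derivatives. Products and $\cL$ are continuous in this topology, so the extension has the stated properties. The computation \eqref{ode} now applies to every real smooth $u$, and gives \eqref{expo}.
\end{proof}

\begin{lem}\label{lem:leibniz}
There is a constant $K$ such that, for all smooth $u,u_1,u_2$ and all $t\ge0$,
\begin{align}
[u]&\le e^{\lambda t}[u\circ X_t],\label{flow}\\
[u_1u_2]&\le K\bigl(\norm{u_1}_\cA[u_2]+\norm{u_2}_\cA[u_1]\bigr).\label{leibniz}
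\end{align}
\end{lem}
\begin{proof}
The curve $t\mapsto u\circ X_t$ is continuously differentiable in $C^{n+2}(B')$, with derivative $\cL(u\circ X_t)$. By (E2), $e^{2\lambda t}[u\circ X_t]^2$ is non-decreasing, which proves \eqref{flow}. If $u$ vanishes on a neighbourhood of $\cA$, then $u\circ X_t$ vanishes on $B'$ for large $t$. In that case $[u]=0$, by \eqref{cont} and \eqref{flow}.

Fix $\theta\in C_c^\infty(\R)$ with $\theta(\tau)=\tau^2$ on $[-1,1]$. The integral $\theta\circ u=(2\pi)^{-1}\int\hat\theta(t)e^{itu}\,\mathrm dt$ converges in $C^{n+2}(B')$, so \eqref{expo} gives
\[
[\theta\circ u]\le K[u],\qquad K:=\frac{\sqrt2}{2\pi}\int_\R|t\,\hat\theta(t)|\,\mathrm dt.
\]
If $\norm u_\cA<1$, then $u^2-\theta\circ u$ vanishes near $\cA$, and hence $[u^2]\le K[u]$. If $\norm{u_1}_\cA<1$ and $\norm{u_2}_\cA<1$, the identity
\[
u_1u_2=\Bigl(\frac{u_1+u_2}2\Bigr)^2-\Bigl(\frac{u_1-u_2}2\Bigr)^2
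\]
then gives $[u_1u_2]\le K([u_1]+[u_2])$. In general, apply this to $u_i/a_i$ with $a_i>\norm{u_i}_\cA$, and let $a_i\downarrow\norm{u_i}_\cA$.
\end{proof}

\begin{prop}\label{prop:vanish}
If \eqref{sys} is $\lambda$-detectable, then the form $\ip\cdot\cdot$ is zero.
\end{prop}
\begin{proof}
Let $\mathcal Z$ be the space of polynomials with $[u]=0$. By \eqref{leibniz} it is an algebra, and by (E1) it contains the constants and the components of $Cx$. If $u\in\mathcal Z$ and $u_1$ is any polynomial, then (E2) gives
\[
0\le\ip{\cL_\lambda(u_1+tu)}{u_1+tu}=\ip{\cL_\lambda u_1}{u_1}+t\ip{\cL u}{u_1},\qquad t\in\R.
\]
Hence $\ip{\cL u}{u_1}=0$ for all $u_1$, so that $\cL u\in\mathcal Z$. It follows that $\cO\subset\mathcal Z$.

Put $\sigma:=\sum_{i=1}^n[x_i]$. We claim that
\begin{equation}\label{grad}
[u]\le K\sigma\max_{(x,v)\in\cU}|Du(x)v|,\qquad u\in C^\infty(\R^n).
\end{equation}
By density it is enough to consider a polynomial $u$.

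Let $0<\delta\le1$. By Lemma \ref{lem:uniform} and the Stone--Weierstrass theorem, there is $\pi\in\mathcal Z^n$ such that $\varepsilon(x):=x-\pi(x)$ satisfies $\norm{\varepsilon_i}_\cA\le\delta$ for each $i$. Although $\pi$ depends on $\delta$, the numbers $[\varepsilon_i]=[x_i]$ do not. Repeated use of \eqref{leibniz} therefore gives $[\varepsilon^\iota]=O(\delta)$ for each multi-index $\iota$ with $|\iota|\ge2$. Taylor's formula is the finite sum
\[
u\circ\pi=u-Du\,\varepsilon+\sum_{|\iota|\ge2}\frac{\partial^\iota u}{\iota!}(-\varepsilon)^\iota,
\]
and its left-hand side belongs to $\mathcal Z$. A further use of \eqref{leibniz} gives
\[
[u-Du\,\varepsilon]=O(\delta).
\]
In particular $[Do\,\varepsilon]=O(\delta)$ for $o\in\cO$. Since also $\norm{Do\,\varepsilon}_\cA=O(\delta)$, we have $[q\,Do\,\varepsilon]=O(\delta)$ for each fixed polynomial $q$.

Now fix finitely many $o_j\in\cO$ and polynomials $q_j$, and form the row vector $a:=Du-\sum_jq_jDo_j$. The preceding estimates and \eqref{leibniz} give
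\[
[u]\le[a\,\varepsilon]+O(\delta)\le K\sigma\max_\cA\norm a+O(\delta).
\]
Letting $\delta\to0$ yields
\begin{equation}\label{pregrad}
[u]\le K\sigma\max_\cA\Bigl\|Du-\sum_jq_jDo_j\Bigr\|.
\end{equation}
By uniform approximation, the same holds for continuous functions $q_j$ on $\cA$.

Let $b$ exceed the maximum in \eqref{grad}. At each $x\in\cA$, the distance from $Du(x)$ to the span of $\{Do(x):o\in\cO\}$ equals $\max\{|Du(x)v|:(x,v)\in\cU\}$, and so is less than $b$. Thus some finite combination with constant coefficients makes the norm in \eqref{pregrad} less than $b$ on a neighbourhood of $x$. A finite partition of unity on $\cA$ joins these into one combination with continuous coefficients, for which the norm is less than $b$ everywhere on $\cA$. This proves \eqref{grad}.

Finally, apply \eqref{flow} to the coordinates $x_i$ and \eqref{grad} to the components of $X_t$. The result is
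\[
\sigma\le nK\,e^{\lambda t}\beta(t)\,\sigma,\qquad t\ge0.
\]
Lemma \ref{lem:uniform} forces $\sigma=0$. The algebra $\mathcal Z$ therefore contains every polynomial.
\end{proof}

\subsection{Globally convergent observers}\label{sec:main}

The observers \eqref{obs} will be compared with the following class, which places no restriction on structure or memory. Write $y_x(t):=CX_t(x)$.

\begin{defn}\label{def:est}
An \emph{exponential estimator of rate $\mu>0$} is a family of locally Lipschitz maps $\Psi_t(\hat x_0,\cdot):C([0,t];\R^p)\to\R^n$, indexed by $t\ge0$ and $\hat x_0\in B$, such that for some constant $c_0$,
\begin{equation}\label{est}
\norm{\Psi_t(\hat x_0,y_x)-X_t(x)}\le c_0e^{-\mu t}\norm{\hat x_0-x},\qquad x,\hat x_0\in B,\quad t\ge0.
\end{equation}
\end{defn}

\begin{thm}[Completeness of the lifted design]\label{thm:main}
Suppose that \eqref{sys} satisfies \eqref{energy} and {\rm(A1)}. Let $B=B_r(d)$ with $r>\norm{f(d)}/\alpha$, and let $\lambda\ge0$. The following are equivalent.
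\begin{itemize}
\item[\rm(i)] The system is $\lambda$-detectable.
\item[\rm(ii)] For every sufficiently large $k$, there is a certificate of degree $k$ and rate $\lambda$ in which $R=-\kappa H^\top$ with $\kappa\ge0$.
\item[\rm(iii)] There is a certificate of rate $\lambda$ and some degree.
\item[\rm(iv)] There is an exponential estimator of some rate $\mu>\lambda$.
\end{itemize}
For any certificate of rate $\lambda$, there is $\mu>\lambda$ such that the observer \eqref{obs} satisfies $\hat x(t)-x(t)=O(e^{-\mu t})$ for every $x(0)\in\R^n$ and $\hat z(0)\in\R^m$.
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). Lemma \ref{lem:dual} and Proposition \ref{prop:vanish} show that $-\Theta\in\cK$, so Lemma \ref{lem:primal} applies.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(iv). Let $\Psi_t(\hat x_0,y):=E\hat z(t)$, where $\hat z$ solves \eqref{obs} with $\hat z(0)=\phi(\hat x_0)$. By Proposition \ref{prop:suff}, $\hat z$ is bounded uniformly over bounded sets of inputs $y$. Gronwall's inequality then shows that $\Psi_t$ is locally Lipschitz in $y$. The same proposition gives \eqref{est}, because $\phi$ is Lipschitz on $B$.

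(iv)$\Rightarrow$(i). Taking $\hat x_0=x$ in \eqref{est} gives $\Psi_t(x,y_x)=X_t(x)$. Hence, for $x,\xi\in B$,
\[
\norm{X_t(\xi)-X_t(x)}\le c_0e^{-\mu t}\norm{\xi-x}+\norm{\Psi_t(x,y_\xi)-\Psi_t(x,y_x)}.
\]
This proves (D1). If $(x,v)$ satisfies the premise of (D2), put $\xi=x+\delta v$, which lies in $B$ for small $\delta>0$. For fixed $t$ we have $y_\xi-y_x=O(\delta^2)$ uniformly on $[0,t]$, so the last term above is $O(\delta^2)$. Dividing by $\delta$ and letting $\delta\to0$ gives $\norm{DX_t(x)v}\le c_0e^{-\mu t}\norm v$, which proves (D2).

The final assertion is part of Proposition \ref{prop:suff}.
\end{proof}

\begin{rem}
For a detectable system, the supremum of the certified rates over all degrees equals the supremum of the rates of all exponential estimators. By (ii), the gain may be taken to be a multiple of the transposed output matrix in the coordinates $P^{1/2}\hat z$. This is the nudging feedback of data assimilation \cite{AOT}. The implication (iv)$\Rightarrow$(i) is of a known kind \cite{AJP,SP}; the new part of the theorem is (i)$\Rightarrow$(ii).
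\end{rem}

In particular, the first condition in \eqref{WGcond} can be dropped. The hypothesis of the local theorem of \cite{WG} already guarantees a global observer of the form \eqref{obs}.

\begin{cor}
In the setting of Theorem \ref{thm:main}, suppose that a positive definite $P_0\in\mathcal S^n$ and a matrix $R_0$ satisfy $P_0A_x+R_0C+\lambda P_0\prec0$ for all $x\in B$. Then {\rm(i)--(iv)} hold.
\end{cor}
\begin{proof}
The difference $v$ of two trajectories $x,\xi$ in $B$ solves $\dot v=A_{(x+\xi)/2}v$, and the linearized equation is $\dot v=A_xv$. If $Cv\equiv0$, then in both cases $\norm v_{P_0}$ decays at a rate greater than $\lambda$, since $B$ is convex and compact. Thus (i) holds.
\end{proof}

\subsection{Reduction to semidefinite programs}

Conditions \eqref{certA} and \eqref{certB} amount to finitely many linear equations, but \eqref{certC} is semi-infinite. Scherer and Hol \cite{SH} proved a matrix version of Putinar's theorem. For the ball $B$, it states that a symmetric polynomial matrix which is positive definite on $B$ has the form
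\begin{equation}\label{sos}
\Sigma_0(x)+(r^2-\norm{x-d}^2)\Sigma_1(x),
\end{equation}
where each $\Sigma_i=T_i^\top T_i$ for a polynomial matrix $T_i$.

Put $\Lambda(x):=G_{\phi(x)}+RH+\lambda P$. For $k,l\ge1$, require \eqref{certA}, \eqref{certB} and $P\succeq I$, and require that $-\Lambda-\Lambda^\top-I$ have the form \eqref{sos} with $\deg\Sigma_i\le2l$. This is a finite semidefinite feasibility problem.

\begin{cor}
In the setting of Theorem \ref{thm:main}, the system is $\lambda$-detectable if and only if this problem is feasible for some $(k,l)$.
\end{cor}
\begin{proof}
Every feasible point is a certificate. Conversely, a large positive multiple of any certificate satisfies $P\succeq I$ and $-\Lambda-\Lambda^\top-I\succ0$ on $B$, so a representation \eqref{sos} exists.
\end{proof}

\section{Examples}

The first example shows that lifting is needed, and the second that its degree is unbounded. The third is the flow model considered in \cite{WG}. In each case feasibility is deduced from Theorem \ref{thm:main}, without numerical computation.

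\subsection{A planar system}\label{sec:planar}

Consider
\[
\dot x_1=-x_1+x_2^2,\qquad\dot x_2=6+7x_2-x_1x_2,\qquad y=x_1.
\]
The points $(1,-1)$ and $(9,3)$ are equilibria, and moving either to the origin gives the form \eqref{sys}--\eqref{energy}. The Jacobian at $(8,0)$ is $-I$, so (A1) holds.

Write the gain in \eqref{luen} as $L=(1-l_1,\ l_2)^\top$. At the two equilibria, the linearized error equations have the matrices
\[
\begin{pmatrix}-l_1&-2\\l_2+1&6\end{pmatrix},\qquad
\begin{pmatrix}-l_1&6\\l_2-3&-2\end{pmatrix}.
\]
Suppose that neither has an eigenvalue with positive real part. The trace of the first gives $l_1\ge6$. The two determinants give $3l_1-1\le l_2\le l_1/3+3$, and hence $l_1\le3/2$, a contradiction. For every $L$, therefore, the zero error of \eqref{luen} is unstable along one of these two trajectories. Neither the local nor the global theorem of \cite{WG} applies.

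On the other hand, $q:=\dot y+y=x_2^2$ satisfies $\dot q=12x_2+2(7-y)q$. The state is thus a polynomial in $(y,\dot y,\ddot y)$, and the system is $\lambda$-detectable for every $\lambda$. It has globally convergent observers \eqref{obs} of arbitrarily high rate.

\subsection{A family with unbounded degree}

The next argument excludes a finite criterion by showing that a stability region is not semialgebraic, as was done for switched systems in \cite{Koz}.

\begin{prop}\label{prop:degree}
For every $k$ there is a detectable system with $n=6$, satisfying \eqref{energy} and {\rm(A1)}, that has no certificate of rate $0$ and degree at most $k$. The ball $B$ can be taken to be the same for all $k$.
\end{prop}
\begin{proof}
For parameters $0<a<1<b$ and $\nu>0$, and states $\xi_1,\xi_2\in\mathbb C$ and $s_1,s_2\in\R$, consider
\begin{align*}
\dot\xi_1&=(1+i-s_1)\xi_1,&\dot s_1&=|\xi_1|^2-s_1,\\
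\dot\xi_2&=\bigl(-\nu+i(b+\operatorname{Re}\xi_1)-s_2\bigr)\xi_2+a\bar\xi_2,&\dot s_2&=|\xi_2|^2-s_2,
\end{align*}
with output $y=(\xi_1,s_1)$. The non-linearity is energy preserving. Assumption (A1) holds with $\alpha=1$ at the point $\xi_1=\xi_2=0$, $s_1=s_2=2$, and we may take $r=3$.

If $\xi_1\ne0$, the function $|\xi_1|^2-\log|\xi_1|^2+(s_1-1)^2$ has derivative $-2(s_1-1)^2$, and LaSalle's principle gives $|\xi_1|\to1$. Thus $\operatorname{Re}\xi_1(t)$ is either identically zero or equal to $\cos(t+t_0)+o(1)$ for some $t_0$. The corresponding undamped equations for $\xi_2$ are
\begin{equation}\label{floq}
\dot\zeta=ib\zeta+a\bar\zeta,\qquad\qquad\dot\zeta=i(b+\cos t)\zeta+a\bar\zeta.
\end{equation}
Solutions of the first are bounded, because $a<b$. The monodromy matrix of the second lies in $SL_2(\R)$, and at $a=0$ it is the rotation through $2\pi b$.

Suppose that $2b\notin\mathbb Z$. For small $a$ the monodromy has trace in $(-2,2)$, so all solutions of \eqref{floq} are bounded. Any damping $\nu>0$ then gives exponential stability, which persists under perturbations of the coefficients that tend to zero. On $\cA$ we have $s_2\ge0$, and the term $-s_2\xi_2$ only multiplies the solution by $\exp(-\int_0^ts_2)\le1$. Hence $(\xi_2,s_2)\to0$ along every trajectory in $\cA$, which gives (D1). A linearized solution with zero output has only $(\xi_2,s_2)$ components. Up to coefficients that tend to zero, these obey a damped equation \eqref{floq} and $\dot s_2=-s_2$. Thus (D2) holds too.

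Suppose instead that $2b=j\in\mathbb Z$. The substitution $\zeta=e^{i(bt+\sin t)}\eta$ turns the second equation of \eqref{floq} into $\dot\eta=ae^{-i(jt+2\sin t)}\bar\eta$. Up to sign, the monodromy is therefore
\[
\eta\mapsto\eta+2\pi(-1)^jJ_j(2)\,a\,\bar\eta+O(a^2),\qquad J_j(2)=\sum_{l\ge0}\frac{(-1)^l}{l!\,(l+j)!}>0,
\]
where $J_j$ is the Bessel function. For all small $a>0$ it has an eigenvalue of modulus greater than one. If $\nu$ is then small, (D2) fails along the periodic orbit $\xi_1=e^{it}$, $s_1=1$, $\xi_2=0$, $s_2=0$.

Let $\mathcal D$ be the set of parameters $(a,b,\nu)$ for which the system is detectable. We have shown that
\[
\{b>1:(a,b,\nu)\in\mathcal D\text{ for all small }a>0\text{ and all }\nu>0\}=(1,\infty)\setminus\tfrac12\mathbb Z.
\]
By the Tarski--Seidenberg theorem \cite{BCR}, a set defined from semialgebraic sets by quantifiers over real variables is semialgebraic. The set on the right has infinitely many components, so $\mathcal D$ is not semialgebraic. By the same theorem, the parameters that admit a certificate of rate $0$ and degree at most $k$ form a semialgebraic set. This set is contained in $\mathcal D$ by Theorem \ref{thm:main}, and so it is a proper subset.
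\end{proof}

\subsection{The nine-mode shear flow model}

For the model of Moehlis, Faisst and Eckhardt \cite{MFE}, a locally convergent observer was obtained in \cite{WG} at Reynolds number $Re=60$, with six of the nine amplitudes $a_1,\dots,a_9$ measured. The deviation from the laminar state $(1,0,\dots,0)$ satisfies \eqref{sys}, \eqref{energy} and (A1); see \cite[\S3.2]{WG}.

Let $Re>0$ be arbitrary, and measure only $y=(a_2,\dots,a_6)$. The equations of \cite{MFE} for the other amplitudes have the form
\begin{align*}
\dot a_8&=-\nu_8a_8+g_8(y),&\dot a_1&=-\nu_1a_1-b_1a_6a_8+g_1(y),\\
\dot a_9&=-\nu_9a_9-b_1a_6a_8+g_9(y),&\dot a_7&=-\nu_7a_7-b_2a_6(a_1+a_9)+g_7(y).
\end{align*}
Here $b_1,b_2$ are constants, the $g_i$ are polynomials, and $\nu_7,\nu_8,\nu_9>\nu_1=\pi^2/(4Re)$. The difference of two solutions with the same output satisfies
\begin{align*}
\dot v_8&=-\nu_8v_8,&\dot v_1&=-\nu_1v_1-b_1a_6v_8,\\
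\dot v_9&=-\nu_9v_9-b_1a_6v_8,&\dot v_7&=-\nu_7v_7-b_2a_6(v_1+v_9),
\end{align*}
and so does every linearized solution with zero output. This system is triangular and $a_6$ is bounded, so the model is $\lambda$-detectable for $0\le\lambda<\nu_1$. It is not $\nu_1$-detectable, as the solution $v=(e^{-\nu_1t},0,\dots,0)$ at the laminar state shows.

The triangular structure also gives a reduced order observer by direct substitution of $y$. Theorem \ref{thm:main} adds that the energy preserving LMI design succeeds. At every Reynolds number, five measurements give a certificate of each rate $0\le\lambda<\pi^2/(4Re)$, and no exponential estimator has a rate above this threshold.

\section{Conclusions}

For autonomous systems satisfying \eqref{sys}, \eqref{energy} and (A1), the global observer condition of Wynn and Goulart becomes equivalent to detectability after a polynomial lift. The resulting observers are quadratic and energy preserving, have a constant gain, and are found by semidefinite programming. Their rates approach the best rate of any exponential estimator. The proof gives no estimate of the degree, and Proposition \ref{prop:degree} shows that any such estimate must depend on the coefficients of the system. Whether low degrees suffice for models of practical interest remains open.

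\end{document}
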